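# A Sharp Independence Threshold for Multi-Agent Systems with Stochastic Packet Loss on Tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable stability tests for multi-agent systems commonly assume that links lose packets independently. This paper studies how far that assumption can be weakened. We consider identical linear agents coupled only through $m$ links with symmetric loss. Every link follows the same two-state Markov chain with positive probabilities, and any $r$ links are mutually independent. The key idea is that missing independence can be traded for higher moments. On every connected edge-transitive graph, the worst-case mean-square growth rate is at least the growth rate of the moment of order $2m/r$ under full independence. On tori of growing size, the two rates agree asymptotically, uniformly in $r$, which yields a sharp stability threshold. As a consequence, the linear matrix inequality test of Hespe and Werner cannot be extended even to $r=m-1$. Explicit examples show that pairwise independence, under which that test is stated, is insufficient even if the link states jointly form a Markov chain.

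## I. Introduction

A multi-agent system (MAS) that communicates over $m$ unreliable links switches among $2^m$ modes. If the joint law of the links is a known Markov chain, mean-square stability is characterized by the theory of Markov jump linear systems [1], [2]. For a large network, however, this law can be neither identified nor stored. One can measure the statistics of small groups of links, and the rest is usually filled in by assuming independence.

Independence also makes scalable analysis possible. Using decomposable systems [3], Hespe et al. [4] obtained linear matrix inequalities (LMIs) whose total size is linear in the number of agents. Hespe and Werner [5] extended these to heterogeneous probabilities and Markovian links. Their Assumption 1 asks only that loss variables of distinct links be independent *in pairs*. For a second-moment criterion this appears natural, and it is enough if the vectors of link states are independent over time. With memory, their argument needs the next state of each link to be unaffected by the present states of the others. This holds under mutual independence, which is presumably the intended reading. It leaves open how much independence is really required.

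Existing work on correlated links typically starts from a specified joint model. Examples are a given Markov chain on the modes [2], spatially correlated multiplicative noise [6], and the perturbation analysis in [7], where correlation has a negligible effect on large averaging networks with rare failures. Worst cases over all $r$-wise independent laws have been studied for Boolean functions and percolation [8] and for random walks [9]. The closest antecedent is [8], which asks how large $r$ must be for a function of bits to behave as under full independence. We are not aware of a corresponding result for the growth rate of a jump linear system.

This paper relates that worst case to the moment growth rates, also called $p$-radii [10], of the fully independent system. Section II introduces the model and Section III proves two supporting lemmata. Section IV contains the lower bound, the matching upper bound and the threshold. Section V gives two explicit examples, and Section VI concludes.

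### A. Contribution

Consider the model of Section II, which has symmetric loss, identical link statistics and no loss-free coupling. Let $\omega_r$ be the worst mean-square growth rate when any $r$ links are mutually independent. Let $\varrho_s$ be the growth rate of the $s$th moment when all links are. We prove the following for arbitrary linear agents.

1. On every connected edge-transitive graph, $\omega_r\ge\varrho_{2m/r}$ (Theorem 4). Hence the test of [5] can fail when every proper subset of the links is mutually independent (Corollary 5).
2. On the torus $\mathbb Z_n^d$, this bound is tight up to a factor $1+O(n^{-1/4}\log n)$, uniformly in $r$ (Theorem 7).
3. Suppose large tori are mean-square stable with a uniform margin under full independence, and let $\kappa$ be their critical moment order. Then the threshold for $r/m$ is $2/\kappa$. For almost sure stability, $r$ of order $(\log n)^d$ suffices (Theorem 8).

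The laws constructed for Theorem 4 have a finite hidden state. The examples in Section V need none and satisfy every stated hypothesis of [5, Theorem 5].

### B. Notation and Definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product and $v^*$ for the conjugate transpose. Graphs are simple, undirected and connected, with $N\ge2$ vertices and $m$ links. The incidence matrix $\Phi$ has columns $\phi_e$. We set $L_e=\phi_e\phi_e^\top$, $L^0=\sum_eL_e$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The set $\mathcal N(e)$ consists of $e$ and all links sharing a vertex with it.

A graph is *edge-transitive* if its automorphism group $\Gamma$ acts transitively on links. Examples are complete graphs and the nearest-neighbour tori $\mathbb Z_n^d$, $n\ge3$, which have $N=n^d$ and $m=dN$.

For a measure $\nu$ on loss sequences, $\nu_S$ is its marginal on the links in $S$. Inequalities between measures are pointwise, and $D(\cdot\|\cdot)$ is relative entropy.

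## II. Multi-Agent Systems with Limited Independence

### A. Agent and Loss Model

Let $\theta_k^e=1$ if link $e$ transmits at time $k$, and $\theta_k^e=0$ otherwise. We consider

$$x_{k+1}=A(\theta_k)x_k,\qquad A(\theta)=I_N\otimes A_0+\sum_e\theta^eL_e\otimes A_1, \tag{1}$$

with $A_0,A_1\in\mathbb R^{n_x\times n_x}$. In the notation of [5], this is symmetric loss with $A^d=A_0$, $A^c=A_1$ and $A^p=0$.

**Assumption 1.** Each process $(\theta_k^e)_{k\ge0}$ is a Markov chain. It starts in state 1 with probability $\eta$, stays in 1 with probability $p$, and moves from 0 to 1 with probability $q$. The parameters $p,q,\eta\in(0,1)$ are the same for all links.

Let $\delta>0$ be the minimum of $p,q,\eta$ and their complements.

**Definition 1.** A joint law satisfying Assumption 1 is *$r$-independent*, $1\le r\le m$, if any $r$ of the link processes are mutually independent.

The definition concerns entire processes. No observation of a fixed set of $r$ links, however long, distinguishes such a law from full independence.

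### B. Growth Rates

The average of the agents evolves according to $A_0$. The projection $\Pi\otimes I$ commutes with every $A(\theta)$, and the disagreement evolves according to

$$\Psi_T=(\Pi\otimes I)\hat\Psi_T,\qquad \hat\Psi_T=A(\theta_{T-1})\cdots A(\theta_0).$$

Let $\mu^\sigma$ be the law of fully independent links started from $\theta_{-1}=\sigma$, and let $\bar\mu$ be its stationary version. For $s\ge2$, put

$$a_T(s)=\max_\sigma\ \mathbb E_{\mu^\sigma}\big[\|\Psi_T\|^s\big]^{1/s}.$$

This sequence is submultiplicative by the Markov property.

**Definition 2.** The moment growth rate and the worst-case mean-square growth rate are

$$\varrho_s=\lim_{T\to\infty}a_T(s)^{1/T}=\inf_{T\ge1} a_T(s)^{1/T},$$

$$\omega_r=\sup_{\mathbb P\ r\text{-independent}}\ \limsup_{T\to\infty}\ \mathbb E_{\mathbb P}\big[\|\Psi_T\|^2\big]^{1/(2T)}.$$

The laws $\mu^\sigma$, $\bar\mu$ and the independent law with initial probability $\eta$ have mutual densities at most $\delta^{-m}$. In particular, $\omega_m=\varrho_2$.

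If $\omega_r<1$ and $A_0$ is Schur, then (1) is mean-square stable under every $r$-independent law. If $\omega_r>1$, then $\mathbb E\|x_k\|^2$ is unbounded for some such law and some $x_0$. With $\bar A=\max\{1,\max_\theta\|A(\theta)\|\}$, we also have

$$\varrho_s\le\varrho_{s'}\le\varrho_s^{\,s/s'}\bar A^{\,1-s/s'}\qquad(s\le s'). \tag{2}$$

### C. The Scalable Test

We need the test of [5] only for known Bernoulli links.

**Lemma 1.** Let $p=q=\eta$. Suppose that some $Y\succ0$ satisfies

$$(A_0+p\lambda A_1)^\top Y(A_0+p\lambda A_1)+2p(1-p)\lambda A_1^\top YA_1\prec Y \tag{3}$$

for every eigenvalue $\lambda$ of $L^0$. Then the LMIs of [5, Theorem 5] are feasible with both probability bounds equal to $p$.

*Proof.* For $\lambda=0$, (3) is the first of those LMIs. The uncertainty set consists of the single map $\Delta(z_1,z_2)=(\sqrt p\,z_1,\sqrt{1-p}\,z_1,\sqrt p\,z_2)$. With $\|x\|_Y^2=x^\top Yx$ and $z=(w_3,\sqrt\lambda A_1x)$, the other LMIs require that

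$$\|A_0x+\sqrt\lambda w_1\|_Y^2+2\|w_2\|_Y^2-\|x\|_Y^2+\begin{bmatrix}w\\z\end{bmatrix}^\top P\begin{bmatrix}w\\z\end{bmatrix}$$

be negative definite in $(x,w)$. The multiplier $P$ must be positive definite on $\{w=\Delta z\}$. If $w=\Delta z$, the first three terms are negative definite by (3). By Finsler's lemma, $P=\varepsilon I-t[I,-\Delta]^\top[I,-\Delta]$ is feasible for large $t$ and small $\varepsilon>0$. ∎

## III. Steering the State and Completing the Law

The lower bound comes from moving a growing state around the network, so that each link takes part in only a small share of the unusual loss pattern. This section shows how to move the state and how to embed the pattern in an exactly $r$-independent law.

### A. Steering Between Links

Over $\mathbb C$, the pair $(A_0,A_1)$ is similar to a block triangular pair whose diagonal pairs are irreducible, that is, have no non-trivial common invariant subspace. Mark their quantities by a superscript $(b)$.

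Expand a product of $T$ block triangular matrices. There are at most $(T+2)^{n_x}$ monotone sequences of block indices, each with fewer than $n_x$ off-diagonal steps. The Markov property gives

$$a_T(s)\le C(T+2)^{n_x}\max\prod_b a^{(b)}_{T_b}(s). \tag{4}$$

The maximum is over $T_b\ge0$ with $T-n_x<\sum_bT_b\le T$, and $C$ depends only on the agent and the maximum degree. Conversely, $\|\Psi_T^{(b)}\|\le C\|\Psi_T\|$. Therefore

$$\varrho_s=\max_b\varrho_s^{(b)},\qquad \omega_r\ge\max_b\omega_r^{(b)}. \tag{5}$$

An irreducible pair with $A_1=0$ is scalar and has $\|\Psi_T\|=|A_0|^T$ for every loss sequence. The next lemma treats all other irreducible pairs. Joining matrix products by short connecting words is a known technique [11]. Here the connectors must have a fixed length and act locally.

**Lemma 2.** Let $(A_0,A_1)$ be a complex irreducible pair with $A_1\ne0$. There are bases $(u_i)$, $(v_j)$ and a constant $C_0\ge2$, depending only on the pair, with the following property. For all $i,j$ and every integer $\ell\ge2$, there is $h\in[\ell,C_0\ell]$ such that on every graph:

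i) For any link $e$, fix arbitrary values of all links outside $\mathcal N(e)$ during $h$ steps. Then $L_e\otimes u_iv_j^*$ is a linear combination of the remaining possible values of $\Psi_h$. The moduli of the coefficients sum to at most $C_0^\ell$.

ii) If $\ell\ge m$, then $\phi_e\phi_f^\top\otimes u_iv_j^*$ is a linear combination of values of $\Psi_h$, for all links $e,f$.

*Proof.* Call a matrix *homogeneous of degree $a$* if it is a linear combination of words of length $a$ in $A_0,A_1$. By Burnside's theorem, the words of all lengths, including the empty word, span all matrices. We first find a homogeneous matrix of rank one, adapting the minimal-rank argument of [12].

Let $R\neq0$ be homogeneous of positive degree and of least rank, and let $U$ be its range. Consider the maps $X=RW|_U$ with $W$ homogeneous, and assign to $X$ the degree of $RW$. This family is closed under products and under linear combinations within a degree.

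Since $\operatorname{rank}X=\operatorname{rank}RWR$, each such map is zero or invertible. Two invertible maps of equal degree have a non-trivial singular linear combination, so they are proportional.

Let $X,X'$ be invertible of degrees $ca,cb$ with $\gcd(a,b)=1$. Then $XX'=\zeta X'X$ for a scalar $\zeta$, and $X^b$ is proportional to $X'^a$. Thus $X^b$ commutes with $X'$, and $X'^a$ commutes with $X$. Hence $\zeta^a=\zeta^b=1$, so $\zeta=1$.

The maps $X$ therefore commute. By Burnside's theorem they span all endomorphisms of $U$, which forces $\dim U=1$.

Write $R=uw^*$ and choose words $W,W'$ with $w^*WA_1W'u\ne0$. A multiple of $RWA_1W'$ is a homogeneous idempotent $Q=uv^*$, all of whose words contain $A_1$. Choose words $W_i,W_j'$ such that $u_i=W_iu$ and $v_j^*=v^*W_j'$ form bases. Then

$$u_iv_j^*=W_iQ^\ell W_j'.$$

This expresses $u_iv_j^*$ through words of a common length $h\in[\ell,C_0\ell]$. Each contains $A_1$, and the sum of the moduli of the coefficients is at most exponential in $\ell$.

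For i), let all links in $\mathcal N(e)$ be off. Whatever the other links do, every matrix $Z$ satisfies

$$A(\theta)(L_e\otimes Z)=L_e\otimes A_0Z,\qquad (L_e\otimes Z)A(\theta)=L_e\otimes ZA_0.$$

Switching $e$ on adds $L_e\otimes A_1$ to $A(\theta)$. Take a word $W$ with $t\ge1$ letters $A_1$. Replace each $A_0$ by the corresponding $A(\theta_k)$, and each $A_1$ by the difference between $e$ on and $e$ off. The result is $2^{t-1}L_e\otimes W$, written as a signed sum of $2^t$ transition matrices. Multiplication by $\Pi\otimes I$ leaves it unchanged. Summing over words proves i).

For ii), choose links $f=e_1,\dots,e_\ell=e$ such that consecutive ones are equal or adjacent. Apply the same construction to each factor of

$$(L_{e_\ell}\otimes W_iQ)(L_{e_{\ell-1}}\otimes Q)\cdots(L_{e_2}\otimes Q)(L_{e_1}\otimes QW_j').$$

Since $\phi_{e_{t+1}}^\top\phi_{e_t}\ne0$, this product is a non-zero multiple of $\phi_e\phi_f^\top\otimes u_iv_j^*$. ∎

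For a pair as in Lemma 2, define the *gains* from $e$ to $f$ over $\tau$ steps by

$$g=\big|(\phi_f\otimes v_j)^*\,\Psi_\tau\,(\phi_e\otimes u_i)\big|.$$

The non-zero eigenvalues of $L^0$ are at least $N^{-2}$. Hence, with $C$ depending only on the pair,

$$\|\Psi_\tau\|\le CN^2\sum_{e,f,i,j}g. \tag{6}$$

Gains can be chained. Divide time into $J$ *rounds*, each a *burst* of $\tau$ steps followed by a *window* of $h$ steps. Let $g_t$ be the gain of burst $t$ from $e_t$ to $f_t$, with $i,j$ fixed. Replace the transition matrix of window $t$ by $\phi_{e_{t+1}}\phi_{f_t}^\top\otimes u_iv_j^*$. The resulting product maps $\phi_{e_1}\otimes u_i$ to $\phi_{e_{J+1}}\otimes u_i$ times a number of modulus $\prod_tg_t$.

Suppose Lemma 2 represents each replacement with coefficients whose moduli sum to at most $\Lambda$. Expanding the product gives

$$\max\big\|\Psi_{J(\tau+h)}\big\|\ge\Lambda^{-J}\prod_{t=1}^Jg_t. \tag{7}$$

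The maximum is over the window variables that Lemma 2 varies, with all other variables fixed.

### B. Completing to an $r$-Independent Law

The second lemma uses the familiar idea of restoring limited independence by removing low-order Fourier components [13], [14]. We need a version with a pointwise lower bound.

**Lemma 3.** Let $\mu$ be a positive product probability measure on a product of $m$ finite sets. Let $\nu$ be a non-negative measure with $\nu_S\le K\mu_S$ whenever $|S|=r$, where $K>0$. Then there is a probability measure $\hat\mu\ge\nu/(3^mK)$ with $\hat\mu_S=\mu_S$ whenever $|S|=r$.

*Proof.* Let $f=\nu/\mu$, and let $f_U$ be its conditional expectation under $\mu$ given the coordinates in $U$. For $|U|\le r$ we have $0\le f_U\le K$. The part of order at most $r$ in the Hoeffding decomposition of $f$ is

$$f^{\le r}=\sum_{|S|\le r}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}f_U.$$

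It satisfies $|f^{\le r}|\le3^mK$, and $f-f^{\le r}$ has conditional mean zero given any $r$ coordinates. Take $\hat\mu=\big(1+(f-f^{\le r})/(3^mK)\big)\mu$. ∎

## IV. Analysis with Limited Independence

### A. Lower Bound

We use Shearer's inequality [15] in its relative entropy form. If $\mu$ is a product measure and every coordinate lies in exactly $t$ of the sets $S_1,\dots,S_a$, then every probability measure $\beta$ satisfies

$$\sum_iD(\beta_{S_i}\|\mu_{S_i})\le t\,D(\beta\|\mu). \tag{8}$$

**Theorem 4 (Lower Bound).** Under Assumption 1, for every agent, every connected edge-transitive graph and every $1\le r\le m$,

$$\omega_r\ge\varrho_{2m/r}.$$

This remains true if $\omega_r$ is restricted to laws under which $\theta_k$ is a function of a finite homogeneous Markov chain.

*Proof.* Put $s=2m/r$. By (5), it suffices to treat an irreducible pair with $A_1\ne0$ and $\varrho_s>0$. Apply Lemma 2 ii) with $\ell=\max\{m,2\}$, and let $\Lambda$ bound all the resulting coefficient sums. Below, $c$ denotes positive constants that may depend on the graph, agent and link parameters, but not on $\tau$, $J$ or $F$.

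*Step 1: tilting one burst.* Fix $\tau\ge1$. By (6) and $a_\tau(s)\ge\varrho_s^\tau$, some gain $g$, say from $e$ to $f$, satisfies

$$M:=\mathbb E_{\bar\mu}[g^s]^{1/s}\ge c\,\varrho_s^\tau.$$

Define $\beta=(g/M)^s\bar\mu$, $\chi=\mathbb E_\beta\log g$ and $D=D(\beta\|\bar\mu)$. Then $D=s(\chi-\log M)$, so

$$2\chi-\tfrac rmD=2\log M. \tag{9}$$

For $\gamma\in\Gamma$, let $g_\gamma$ be the corresponding gain from $\gamma e$ to $\gamma f$, and put $\beta^\gamma=(g_\gamma/M)^s\bar\mu$. If $|S|=r$, every link lies in exactly $|\Gamma|r/m$ of the sets $\gamma^{-1}S$. Thus (8) gives

$$\frac1{|\Gamma|}\sum_{\gamma}D(\beta^\gamma_S\|\bar\mu_S)\le\frac rmD. \tag{10}$$

*Step 2: spreading the tilt.* A *frame* consists of $J$ rounds, where $J$ is a multiple of $|\Gamma|$. Label the rounds by $\gamma_1,\dots,\gamma_J$, cycling through $\Gamma$. Draw burst $t$ from $\beta^{\gamma_t}$ and the windows uniformly, all independently. Let $\mathcal T$ be the event that

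$$\sum_t\log g_{\gamma_t}\ge J(\chi-1),\qquad \sum_t\log\frac{\beta^{\gamma_t}_S}{\bar\mu_S}\le J\Big(\frac rmD+1\Big)\quad\text{for all }|S|=r,$$

where term $t$ is evaluated on burst $t$. By (10) and the weak law of large numbers, $\mathcal T$ has probability at least $1/2$ for large $J$. Let $\nu$ be the law of the frame restricted to $\mathcal T$, without normalization.

Each link transition into a window step or into the first step of a burst has probability at least $\delta$. Hence

$$\mu^\sigma_S(\text{frame})\ge\delta^{m(h+1)J}\prod_t\bar\mu_S(\text{burst }t).$$

It follows that $\nu_S\le K\mu_S^\sigma$ for all $\sigma$ and all $|S|=r$, where

$$K=\big(\exp(rD/m+1)\,\delta^{-m(h+1)}\big)^J.$$

*Step 3: building the law.* Lemma 3 provides frame laws $\hat\mu^\sigma\ge\nu/(3^mK)$ with $\hat\mu^\sigma_S=\mu^\sigma_S$. The same argument applies to the first frame, with initial probability $\eta$. Draw each later frame from $\hat\mu^\sigma$, where $\sigma$ is the last link state of the preceding frame.

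Given all earlier frames, any $r$ links continue as independent chains with the prescribed transitions. The law is therefore $r$-independent. The current frame and the position within it form a finite homogeneous Markov chain.

*Step 4: growth.* The law of $F$ frames dominates $(3^mK)^{-F}\nu^{\otimes F}$. Under $\nu^{\otimes F}$ the windows remain uniform given the bursts, because $\mathcal T$ depends only on bursts. A maximizer in (7) thus has conditional probability $2^{-mhJF}$. Using (9),

$$\mathbb E\big\|\Psi_{FJ(\tau+h)}\big\|^2\ge\left[\frac{\big(2^{-mh}\Lambda^{-2}\exp(2\chi-2)\big)^J}{2\cdot3^mK}\right]^F\ge\left[\frac{(cM^2)^J}{2\cdot3^m}\right]^F.$$

Let $F\to\infty$ and then $J\to\infty$. This gives $\omega_r^{2(\tau+h)}\ge c\,\varrho_s^{2\tau}$. Since $h$ is bounded independently of $\tau$, letting $\tau\to\infty$ completes the proof. ∎

**Corollary 5.** Consider Bernoulli links, $p=q=\eta$, and scalar agents with $A_0=0$.

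i) For every degree bound $\bar d$ and all $\alpha,\varepsilon\in(0,1)$, there are $p$ and $A_1$ with the following property. On every connected edge-transitive graph of degree at most $\bar d$, the LMIs of [5, Theorem 5] are feasible and $\varrho_2\le\varepsilon$, but $\omega_r\ge1/\varepsilon$ for all $r\le\alpha m$.

ii) For every $p\in(0,1)$ and every complete graph with $N\ge3$, there is $A_1$ for which these LMIs are feasible and $\omega_{m-1}>1$.

*Proof.* Write $A_1=-c$ with $c>0$. Under full independence,

$$\mathbb E[A(\theta)^\top A(\theta)]=c^2\big(p^2(L^0)^2+2p(1-p)L^0\big). \tag{11}$$

For i), take $c=\varepsilon/(3\bar d\sqrt p)$. Since $\|L^0\|\le2\bar d$, the matrix (11) has norm at most $\varepsilon^2$. Thus (3) holds and $\varrho_2\le\varepsilon$.

Keeping $e$ on and the rest of $\mathcal N(e)$ off multiplies $\phi_e$ by $-2c$ at each step. By Theorem 4,

$$\omega_r\ge\varrho_{2/\alpha}\ge2c\big(p(1-p)^{2\bar d}\big)^{\alpha/2},$$

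which tends to infinity as $p\to0$.

For ii), the matrix (11) equals $\xi^2\Pi$ with $\xi$ proportional to $c$, and (3) holds if $\xi<1$. With probability $(1-p)^m$ we have $A(\theta)=0$. Hölder's inequality, applied at each step, gives

$$\varrho_s\ge\xi\,\big(1-(1-p)^m\big)^{1/s-1/2}.$$

For $s=2m/(m-1)$, this exceeds 1 when $\xi<1$ is close enough to 1. Apply Theorem 4. ∎

### B. Matching Upper Bound on Tori

For the rest of this section, the graph is $\mathbb Z_n^d$. Constants $C$ depend only on the agent, $d$, $p$, $q$ and $\eta$, and may change from line to line. In particular, $\bar A\le C$.

If all diagonal pairs in Section III-A are zero, then $\hat\Psi_T=0$ for $T\ge n_x$ and Theorems 7 and 8 are trivial. We exclude this case. The next lemma shows that transients are at most polynomial in the network size.

**Lemma 6.** For all $n\ge3$, $s\ge2$ and $0\le T\le N$, we have $\varrho_s\ge1/C$ and $a_T(s)\le N^C\varrho_s^T$.

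*Proof.* First let the pair be irreducible with $A_1\ne0$. Choose an integer $2\le\ell\le C\log N$ with $|p-q|^\ell\le\delta/(2m)$. After at least $\ell$ steps from any state, each link has density within $1\pm1/(2m)$ relative to its stationary law. The joint density then lies in $[1/2,2]$.

Fix a gain $g$ from $e$ to $f$ over $\tau\ge0$ steps, and put $M=\mathbb E_{\bar\mu}[g^s]^{1/s}$. Choose automorphisms with $\gamma_{t+1}e=\gamma_tf$, and let $g_t$ be the image of $g$ under $\gamma_t$ in burst $t$. Each gain starts at the link where the previous one ends. By Lemma 2 i), (7) holds with $\Lambda=C_0^\ell$ and at most $4dhJ$ varied variables.

Changing one variable multiplies the $\mu^\sigma$-probability of a sequence by at least $\delta^2$. Given all other variables, a maximizer in (7) therefore has probability at least $(\delta^2/2)^{4dhJ}$. Moreover, the first burst has law at least $\delta^m\bar\mu$, and each later burst has law at least $\bar\mu/2$ given the earlier bursts. Consequently,

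$$a_{J(\tau+h)}(s)^s\ge\delta^m(\delta^2/2)^{4dhJ}\,C_0^{-\ell sJ}\,(M^s/2)^J.$$

Letting $J\to\infty$ and using $h\le C_0\ell$ gives

$$\varrho_s^{\tau+h}\ge C^{-\ell}M. \tag{12}$$

For $\tau=0$ and $e=f$, some gain is a positive constant that depends only on the pair. Since $h\ge\ell$, (12) yields $\varrho_s\ge1/C$.

For general $\tau$, (12) and $\varrho_s\le\bar A$ give $M\le N^C\varrho_s^\tau$. By (6), the same bound holds for $\mathbb E_{\bar\mu}[\|\Psi_\tau\|^s]^{1/s}$. To pass from $\bar\mu$ to $\mu^\sigma$, bound the first $\min\{T,\ell\}$ steps by $\bar A$ each. As $\varrho_s\ge1/C$, this costs at most a factor $2C^\ell\le N^C$.

For a general pair, apply these bounds to the diagonal pairs and use (4), (5) and $T\le N$. ∎

**Theorem 7 (Tightness).** Fix an agent, a dimension $d$ and link parameters as in Assumption 1. There is $C$ such that on $\mathbb Z_n^d$, for all $n\ge3$ and all $1\le r\le m$,

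$$\varrho_{2m/r}\ \le\ \omega_r\ \le\ \big(1+Cn^{-1/4}\log n\big)\,\varrho_{2m/r}.$$

*Proof.* The first inequality is Theorem 4. Since $\omega_r\le\bar A\le C\varrho_{2m/r}$, we may assume that $n$ is large.

*Step 1: localization.* Let $1\le\tau\le(n-2)/4$. For a vertex $z$, let $G(z)$ be the norm of block column $z$ of $\hat\Psi_\tau$. It depends only on the links inside the cube $B_z=z+\{-\tau,\dots,\tau\}^d$.

Take disjoint cubes $B_z,B_{z'}$, and let $y$ be the difference of their indicator vectors. Then $y\perp\mathbf 1$, and component $z$ of $\Psi_\tau(y\otimes x)$ is $A_0^\tau x$. Hence

$$\|\hat\Psi_\tau\|=\max\{\|A_0^\tau\|,\|\Psi_\tau\|\}\le\sqrt N\,\|\Psi_\tau\|.$$

Also, $\|\Psi_\tau\|\le\sum_zG(z)$. Put $\hat a_\tau(s)=\max_\sigma\mathbb E_{\mu^\sigma}[G(z)^s]^{1/s}$, which does not depend on $z$. By Lemma 6,

$$N^{-1}\varrho_s^\tau\le\hat a_\tau(s)\le N^C\varrho_s^\tau\qquad(s\ge2). \tag{13}$$

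Divide time into blocks of $\tau$ steps, with column norms $G_t(z)$ in block $t$. Then

$$\|\Psi_{J\tau}\|\le\sum_{z_1,\dots,z_J}\ \prod_{t=1}^JG_t(z_t). \tag{14}$$

Now set $s=2m/r$, $\tau=\lceil n^{1/4}\rceil$ and $b=\lfloor(r/d)^{1/d}\rfloor\le n$.

*Step 2: the case $b\ge\sqrt n$.* Each of the $N$ translates $Q_w=w+\{0,\dots,b-1\}^d$ contains at most $db^d\le r$ links. These links are mutually independent under any $r$-independent law.

Say that $w$ *covers* $z$ if $z\in w+\{\tau,\dots,b-1-\tau\}^d$. In that case $B_z\subseteq Q_w$. Each $z$ is covered by exactly $V=(b-2\tau)^d$ values of $w$. Put $s'=2N/V$.

Fix $z_1,\dots,z_J$, and let $J_w$ count the indices $t$ for which $w$ covers $z_t$. Then $\sum_wJ_w=VJ$. We apply Hölder's inequality over this fractional cover, as in [16], followed by the Markov property inside each $Q_w$:

$$\mathbb E\prod_tG_t(z_t)^2\le\prod_w\Big(\mathbb E\prod_{t:\,w\text{ covers }z_t}G_t(z_t)^{s'}\Big)^{1/N}\le\delta^{-m}\prod_w\hat a_\tau(s')^{s'J_w/N}=\delta^{-m}\hat a_\tau(s')^{2J}.$$

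The factor $\delta^{-m}$ accounts for the initial law. By (13), (14) and Minkowski's inequality, $\omega_r\le N^{C/\tau}\varrho_{s'}$. Finally,

$$1\ge\frac s{s'}=\frac{dV}r\ge\Big(\frac{b-2\tau}{b+1}\Big)^d\ge1-Cn^{-1/4}.$$

By (2) and $\varrho_s\ge1/C$, we get $\varrho_{s'}\le(1+Cn^{-1/4})\varrho_s$, which proves the claim in this case.

*Step 3: the case $b<\sqrt n$.* Here $r\le d(2\sqrt n)^d$, so $s\ge n^{d/2}/C$. The function $G(z)$ depends on at most $d\tau(2\tau+1)^d$ variables. Each assignment to them has $\mu^\sigma$-probability at least $\delta^{d\tau(2\tau+1)^d}$. Thus, for every loss sequence,

$$G(z)\le\delta^{-d\tau(2\tau+1)^d/s}\,\hat a_\tau(s).$$

By (13) and (14), $\omega_r\le N^{C/\tau}\delta^{-d(2\tau+1)^d/s}\varrho_s$. The claim follows from $(2\tau+1)^d/s\le Cn^{-d/4}$. ∎

*Remark.* Step 3 bounds the growth along every loss sequence. For $r<dn^{d/2}$, and in particular for pairwise independence, the worst mean-square growth rate is therefore asymptotically that of arbitrary switching.

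### C. The Stability Threshold

**Theorem 8 (Sharp Threshold).** In the setting of Theorem 7, the limit $\varrho_s^\infty=\lim_{n\to\infty}\varrho_s$ exists for every $s\ge2$. Suppose $\varrho_2^\infty<1$, and define the critical moment order

$$\kappa=\sup\{s\ge2:\varrho_s^\infty<1\}.$$

Then $\kappa\in(2,\infty]$. If $r=r(n)$ satisfies $r/m\to\alpha$, the following hold for all large $n$, with $2/\infty=0$.

i) If $\alpha>2/\kappa$, then (1) is mean-square stable under every $r$-independent law.

ii) If $\alpha<2/\kappa$, then (1) is mean-square unstable under some $r$-independent law.

iii) There is $C'$, independent of $n$, such that if $r\ge C'(\log n)^d$, then $x_k\to0$ exponentially almost surely under every $r$-independent law.

*Proof.* The quantity $\hat a_\tau(s)$ is the same on all tori of side at least $4\tau+2$. Apply (13) with $\tau=\lfloor(n-2)/4\rfloor$ to sides $n$ and $n'\in[n,2n]$. The two values of $\log\varrho_s$ differ by at most $C(\log n)/n$. These errors are summable over dyadic scales, so the limit exists.

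Step 1 of the preceding proof and Lemma 6 also give $\|A_0^\tau\|\le N^C\varrho_2^\tau$. Hence $\varrho_2^\infty<1$ implies that $A_0$ is Schur.

By (2), $\varrho_s^\infty$ is continuous and non-decreasing in $s$, so $\kappa>2$. By Hölder's inequality, $s\mapsto s\log\varrho_s^\infty$ is convex. It is negative at 2 and vanishes at $\kappa$ if $\kappa$ is finite. Thus $\varrho_s^\infty<1$ for $s<\kappa$ and $\varrho_s^\infty>1$ for $s>\kappa$. Choose a fixed $s$ strictly between $\kappa$ and $2/\alpha$. Monotonicity and Theorem 7 then give i) and ii).

For iii), (13) allows us to choose $\tau=O(\log n)$ with $N\hat a_\tau(2)^2<1$. If $r\ge d(2\tau+1)^d$, the links in each $B_z$ are mutually independent. We have $\|\hat\Psi_\tau\|^2\le\sum_zG(z)^2$, so the inequality of arithmetic and geometric means gives

$$\|\hat\Psi_{J\tau}\|^{2/J}\le\sum_z\frac1J\sum_{t=1}^JG_t(z)^2.$$

Apply the ergodic theorem for finite Markov chains separately in each cube. The right-hand side converges almost surely to a limit of at most $N\hat a_\tau(2)^2<1$. ∎

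For instance, if the critical moment order is four, the threshold is half of all the links in the network.

## V. Application Examples

In [5], the vector $\theta_k$ itself is a homogeneous Markov chain. Both examples below have this property. Each link is a sequence of independent fair bits, loss is symmetric, and distinct links are independent as processes. Assumptions 1–3 of [5] therefore hold as worded. The examples do not affect the results of [5] under mutual independence.

### A. Eight Agents with Pairwise Independent Links

Take the complete graph with $N=8$, $A_0=0.9$ and $A_1=-3/8$. Its Laplacian eigenvalues are 0 and 8. With $Y=1$ and $p=1/2$, the left-hand side of (3) equals $0.81$ and $0.9225$, respectively, so the test is passed.

Number the links $1,\dots,28$ and put $\zeta^e_k=1-\theta^e_k$. With independent fair bits $\xi_k,\xi_k'$, $k\in\mathbb Z$, define the stationary chain

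$$\zeta^1_{k+1}=\xi_k,\qquad \zeta^e_{k+1}=\zeta^{e-1}_k+\xi'_k\pmod 2\qquad(e\ge2).$$

Modulo 2, for $e<f$,

$$\zeta^e_{k+e}=\xi_k+\sum_{t=1}^{e-1}\xi'_{k+t},\qquad \zeta^f_{k+f}+\zeta^e_{k+e}=\sum_{t=e}^{f-1}\xi'_{k+t}.$$

The first sequence consists of independent fair bits and is independent of $\xi'$. The second is a function of $\xi'$. It also consists of independent fair bits, because each term contains a new one. Hence $\zeta^e$ and $\zeta^f$ are independent sequences of independent fair bits.

The state in which all links transmit has probability $2^{-28}$ and persists with probability $1/4$. In that state, every $x\perp\mathbf 1$ is multiplied by $-2.1$. For $x_0\perp\mathbf 1$, we obtain

$$\mathbb E\|x_k\|^2\ge2^{-28}\,(1.1025)^k\,\|x_0\|^2.$$

### B. A Fixed Agent with Linearly Many Independent Links

**Proposition 9.** Let $A_0=0$, $A_1=-0.4$ and $p=q=\eta=1/2$. For every $r\ge2$, the LMIs of [5, Theorem 5] are feasible on the ring with $N=400r$ agents. Nevertheless, there is an $r$-independent law under which $\theta_k$ is a homogeneous Markov chain and (1) is mean-square unstable.

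*Proof.* For $Y=1$ and $\lambda\le4$, the left-hand side of (3) is at most $0.96$.

We use the standard connection between linear codes and limited independence, see [8]. We need two binary matrices:

- $H_1\in\mathbb F_2^{8N\times N/4}$, any $8r$ rows of which are linearly independent. Its rows can be chosen greedily, since $\sum_{i\le8r}\binom{8N}i<2^{0.21N}$.
- $H_2\in\mathbb F_2^{N/2\times N}$, every non-trivial row combination of which has weight above $r+2$. A random matrix has this property with positive probability, since $\sum_{i\le r+2}\binom Ni<2^{N/2}$.

Number the links cyclically. At time $k$, call links $\lfloor k/4\rfloor$ and $\lfloor k/4\rfloor+1$ *marked*. A revolution lasts $4N$ steps and marks each link eight times. At the start of each revolution, draw a fresh uniform seed $\xi\in\mathbb F_2^{N/4}$. Assign the entries of $\mathbf 1+H_1\xi$ to the $8N$ marked variables.

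Encode the pair $(k\bmod4N,\xi)$ injectively as $c_k\in\mathbb F_2^{N/2}$. Given the seeds, draw the vectors $\theta_k$ independently and uniformly, subject to $H_2\theta_k=c_k$ and the two marked values.

The rows of $H_2$ together with any $r+2$ distinct unit vectors are linearly independent. The constraints are therefore solvable, and any $r$ unmarked coordinates are uniform whatever the seeds are. By the choice of $H_1$, the marked variables of any $r$ links are also independent fair bits. Thus the law is $r$-independent.

Since $\theta_k$ determines the clock and the seed, it is a homogeneous Markov chain. Transitions from unused states can be set arbitrarily.

As $N$ is even, the links can be oriented so that $\phi_e^\top\phi_{e+1}=1$. Then $y_k=(-1)^k\Phi^\top x_k$ obeys

$$y^e_{k+1}=0.4\big(\theta_k^{e-1}y_k^{e-1}+2\theta_k^ey_k^e+\theta_k^{e+1}y_k^{e+1}\big),$$

which preserves non-negativity. Suppose that $y\ge0$, that $(y^e,y^{e+1})\ge(3,1)$, and that these two links transmit for four steps. After three steps, $(y^e,y^{e+1})\ge0.4^3(55,53)$. After the fourth,

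$$(y^{e+1},y^{e+2})\ge0.4^4(161,53)\ge1.35\,(3,1).$$

Start from $x_0=\phi_0+\phi_1$. With probability $2^{-NF/4}$, the first $F$ seeds vanish and all marked links transmit. Since $\|y_k\|\le2\|x_k\|$,

$$\mathbb E\|x_{4NF}\|^2\ge\tfrac14\big(1.35^2\,2^{-1/4}\big)^{NF}\ge\tfrac14\,1.5^{NF}.\qquad∎$$

## VI. Conclusions

For the MAS (1) with identical Markovian links, $r$-wise independence admits mean-square growth as fast as that of the moment of order $2m/r$ under full independence. This holds on every connected edge-transitive graph and is asymptotically exact on tori. The independence hypothesis of [5] must therefore be read as mutual independence, and it cannot in general be relaxed to $(m-1)$-wise independence. The exact rate on other graph families remains open, as does the exact threshold when the link states must themselves form a Markov chain.
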